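\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ts}{\theta^\ast}
\newcommand{\wh}{\widehat}
\newcommand{\rem}{o_P(n^{-1/2})}

\title{\bf One-step Outcome Imputation:\\
A Short Proof of Asymptotic Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a randomized trial has missing outcomes, one-step imputation fills
them in once and takes standard errors from an influence function.
Nordland et al.\ (2026) derive that function from von Mises expansions,
separate remainder calculations and the delta method. We give a shorter
proof. Each of their estimators is exactly a subgroup mean minus a
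covariate imbalance. This includes the component-wise estimator, which
turns out to be the direct estimator with a particular working model.
One formula, proved in three steps, therefore gives all the influence
functions. With smooth parametric working models the proof needs only
dominated convergence and the classical limit theorems. We also prove
consistency of the variance estimator and recover the link to multiple
imputation.
\end{abstract}

\section{Introduction}

A randomized controlled trial rarely records every outcome, and the gaps
are usually filled by multiple imputation (MI). The variance estimate
from Rubin's rules can be inconsistent when the imputation and analysis
models do not agree \citep{RW}, as happens under reference-based
imputation \citep{Bartlett}. One remedy is to impute conditional means
and resample \citep{Wolbers}. \citet{N} avoid the resampling. Their main
result is that covariate-adjusted estimators based on a single
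deterministic imputation are asymptotically linear, with an explicit
influence function, whether or not any of the fitted models is correct.

Their proof writes the mean imputed value as an inverse probability
weighted average and makes a von Mises expansion. One remainder is
controlled by Donsker conditions, and the other is split into three
terms. An augmented estimator needs a further remainder calculation. The
components are then joined by the delta method, and a direct estimator
is treated by appeal to the same arguments. We show that most of this
work disappears if the estimators are simplified before any limit is
taken.

The tools we use are old. Linearizing an average in an estimated
parameter is treated by \citet{Randles} and \citet{NM}, and is applied
to imputed survey data by \citet{KR}. Our Step~2 is the dominated
convergence argument behind Lemma~4.3 of \citet{NM}. That a
covariate-adjusted mean is a raw mean minus an imbalance is familiar
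from \citet{Tsiatis} and \citet{GB}. The closest result for complete
outcomes is Theorem~1 of \citet{Bannick}, which also allows
covariate-adaptive randomization. None of these results is assumed
below. Our contribution is the reduction of the whole imputation theorem
to one expansion, chiefly through the exact identity \eqref{eq:collapse}.

The proof is simpler in three respects:
\begin{enumerate}
\item Six estimators are handled at once, and no delta method is needed
to assemble them.
\item The estimated treatment and missingness probabilities are never
expanded. They only count the subjects in a subgroup.
\item A smooth imputation model needs no empirical process theory. A
Donsker condition on a working model, when imposed, is used directly,
without entropy bounds or preservation theorems.
\end{enumerate}

Section~\ref{sec:meth} gives the reduction and states the theorem,
Section~\ref{sec:ex} checks its smoothness condition in examples, and
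Section~\ref{sec:dis} compares it with other routes. The expansion is
proved in Supplementary Material~\ref{sec:proof}. The later parts of the
supplement treat variance estimation, efficiency and MI.

\section{Methods}\label{sec:meth}

\subsection{Setup \& Target Parameter}

We observe $n$ iid copies of $O=(X,A,Z,\Delta,\Delta Y)$. Here $X$ holds
the baseline covariates, $A$ is a binary treatment independent of $X$,
$Z$ holds post-randomization variables, and $\Delta$ indicates that the
outcome $Y$ is observed. Fix an arm $a$ with $g=\Prob(A=a)\in(0,1)$. An
imputation function $U_\theta=U(X,A,Z;\theta)$, $\theta\in\mathbb R^k$,
gives the completed outcome
\[
\tilde Y_\theta=\Delta Y+(1-\Delta)U_\theta .
\]
Write $\PP_n$ for the sample average and $\PP$ for the integral over $O$
with fitted quantities held fixed. About the estimator $\wh\theta$ we
assume only that
\begin{equation}\label{eq:theta}
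\wh\theta-\ts=\PP_n\epsilon+\rem,\qquad
\E\epsilon(O)=0,\quad \E\|\epsilon(O)\|^2<\infty .
\end{equation}
Let $M=\{A=a,\Delta=0\}$. The target in arm $a$ is
$\Psi=\E[\tilde Y_{\ts}\mid A=a]=\Psi_{\Delta Y}+\Psi_\Delta\Psi_U$, where
\[
\Psi_{\Delta Y}=\E[\Delta Y\mid A=a],\qquad
\Psi_\Delta=\Prob(\Delta=0\mid A=a),\qquad
\Psi_U=\E[U_{\ts}\mid M].
\]
Statements involving $\Psi_U$ presuppose $\Prob(M)>0$. The treatment
effect is the difference between the values of $\Psi$ in the two arms.

\subsection{Estimation \& Asymptotics}\label{sec:est}

For an event $B$ of positive probability, let $\PP_Bh$ be the mean of
$h$ over the subjects in $B$:
\[
\PP_Bh=\frac{\PP_n(w_Bh)}{\PP_nw_B},\qquad w_B=\frac{I(B)}{\Prob(B)} .
\]
We ignore samples with no subject in $B$, whose probability tends to
zero. For $B=\{A=a\}$ we write $\PP_a$ and $w_a$. The \emph{imbalance}
of a function $q$ of $X$ is
\[
Dq=\PP_aq-\PP_nq .
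\]

\textbf{The estimators.} The weights of \citet{N} are built from the
sample proportions $\wh g(a)=\PP_nI(A=a)$ and $\wh S(a)=\PP_a\Delta$.
Since $\wh g(a)\{1-\wh S(a)\}=\PP_nI(M)$, their estimators are
\begin{gather*}
\wh\Psi_{\Delta Y}=\PP_a(\Delta Y)-D\wh Q_1,\qquad
\wh\Psi_\Delta=\PP_a(1-\Delta)-D\wh Q_2,\\
\wh\Psi_U=\PP_MU_{\wh\theta},\qquad
\widetilde\Psi_U=\wh\Psi_U-D\wh K,\\
\wh\Psi_{\rm dir}=\PP_a\tilde Y_{\wh\theta}-D\wh Q,\qquad
\wh\Psi_{\rm comp}=\wh\Psi_{\Delta Y}+\wh\Psi_\Delta\widetilde\Psi_U .
\end{gather*}
The working models $\wh Q_1,\wh Q_2,\wh Q$ are fitted functions of $X$,
with treatment set to $a$. The augmented estimator $\widetilde\Psi_U$
uses
\[
\wh K(X)=\frac{1-\wh S(X,a)}{1-\wh S(a)}\{\wh H(X,a)-\wh\Psi_U\},
\]
with working models $\wh S(X,a)$ for non-missingness and $\wh H(X,a)$
for the imputed value. Taking $\wh K=0$ instead gives the component-wise
estimator based on the plug-in $\wh\Psi_U$.

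Only $\wh\Psi_{\rm comp}$ is not visibly a subgroup mean minus an
imbalance. But the number of missing outcomes cancels in the product
$\PP_a(1-\Delta)\cdot\wh\Psi_U=\PP_a\{(1-\Delta)U_{\wh\theta}\}$, so
\[
\wh\Psi_\Delta\widetilde\Psi_U
=\PP_a\{(1-\Delta)U_{\wh\theta}\}-\wh\Psi_U\,D\wh Q_2-\wh\Psi_\Delta\,D\wh K .
\]
Adding $\wh\Psi_{\Delta Y}$ gives, with no remainder,
\begin{equation}\label{eq:collapse}
\wh\Psi_{\rm comp}=\PP_a\tilde Y_{\wh\theta}
-D\big(\wh Q_1+\wh\Psi_U\wh Q_2+\wh\Psi_\Delta\wh K\big).
\end{equation}
All six estimators thus have the form $\PP_Bf_{\wh\theta}-D\wh q$; see
Table~\ref{tab}.

\begin{table}[ht]
\centering
\caption{Each estimator written as $\PP_Bf_{\wh\theta}-D\wh q$.}\label{tab}
\begin{tabular}{lllll}
\toprule
Estimator & Target & $B$ & $f_\theta$ & $\wh q$\\
\midrule
$\wh\Psi_{\Delta Y}$ & $\Psi_{\Delta Y}$ & $A=a$ & $\Delta Y$ & $\wh Q_1$\\
$\wh\Psi_\Delta$ & $\Psi_\Delta$ & $A=a$ & $1-\Delta$ & $\wh Q_2$\\
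$\wh\Psi_U$ & $\Psi_U$ & $M$ & $(1-\Delta)U_\theta$ & $0$\\
$\widetilde\Psi_U$ & $\Psi_U$ & $M$ & $(1-\Delta)U_\theta$ & $\wh K$\\
$\wh\Psi_{\rm dir}$ & $\Psi$ & $A=a$ & $\tilde Y_\theta$ & $\wh Q$\\
$\wh\Psi_{\rm comp}$ & $\Psi$ & $A=a$ & $\tilde Y_\theta$ &
$\wh Q_1+\wh\Psi_U\wh Q_2+\wh\Psi_\Delta\wh K$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Regularity conditions.} \citet{N} describe their conditions
informally, so we make them precise. Call a family $f_\theta(O)$
\emph{smooth at} $\ts$ if $\E f_{\ts}^2<\infty$ and, almost surely,
$\theta\mapsto f_\theta$ is continuous on a fixed ball around $\ts$, is
differentiable at $\ts$ with gradient $\dot f$ (a row vector), and
satisfies on that ball
\[
|f_\theta-f_{\ts}|\le L(O)\,\|\theta-\ts\|,\qquad \E L<\infty .
\]
The last bound follows from an integrable envelope for the gradient,
which is the condition in their Supplement~D. A Donsker condition on the
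imputation model can be used in its place; see the remark ending
Supplementary Material~\ref{sec:proof}.

Call a fitted function $\wh q$ of $X$ \emph{admissible with limit} $q$,
where $\E q^2<\infty$, in each of the following cases:
\begin{enumerate}
\item[(a)] $\wh q=q_{\wh\beta}$ and $q=q_{\beta^\ast}$, where the family
$q_\beta(X)$ is smooth at $\beta^\ast$ and
$\wh\beta-\beta^\ast=O_P(n^{-1/2})$.
\item[(b)] $\PP(\wh q-q)^2=o_P(1)$, and with probability tending to one
$\wh q$ lies in a fixed Donsker class $\mathcal F$ containing $q$.
\item[(c)] $\wh q=\sum_{j=1}^J\wh c_j\wh q_j$ and $q=\sum_{j=1}^Jc_jq_j$,
where $J$ is fixed, $\wh c_j\to c_j$ in probability, and each $\wh q_j$
satisfies (a) or (b) with limit $q_j$.
\end{enumerate}
The limit need not be a true regression function, and (b) requires no
rate. By (c), $\wh K$ is admissible whenever $1-\wh S(\cdot,a)$ and
$\{1-\wh S(\cdot,a)\}\wh H(\cdot,a)$ are and $\wh\Psi_U$ is consistent.
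Some restriction beyond $L_2$ convergence is unavoidable. If $X$ has no
atoms and $\wh q$ is the indicator of the covariate values seen in arm
$a$, then $\PP\wh q^{\,2}=0$ but $D\wh q=1-\wh g(a)$.

\begin{theorem}
Let $\wh\theta$ satisfy \eqref{eq:theta}, let $f_\theta$ be smooth at
$\ts$, let $\wh q$ be admissible with limit $q$, and let $\Prob(B)>0$.
Put $f=f_{\ts}$, $\mu=\E[f\mid B]$ and $b=\E[\dot f\mid B]$. Then
\begin{equation}\label{eq:main}
\begin{gathered}
\PP_Bf_{\wh\theta}-D\wh q-\mu=\PP_n\phi+\rem,\\
\phi=w_B(f-\mu)+b\,\epsilon-(w_a-1)(q-\E q).
\end{gathered}
\end{equation}
Suppose also that $\PP_n\|\wh\epsilon-\epsilon\|^2=o_P(1)$. Form
$\wh\phi$ by replacing $f,q,\epsilon$ with
$f_{\wh\theta},\wh q,\wh\epsilon$, and the constants
$\Prob(B),g,\mu,b,\E q$ with consistent estimates. Then
$\PP_n(\wh\phi-\phi)^2=o_P(1)$.
\end{theorem}

\textbf{The expansions of Nordland et al.} Assume that
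$\E[(\Delta Y)^2]<\infty$, that $(1-\Delta)U_\theta$ is smooth at $\ts$,
and that the working models are admissible. The theorem then applies to
the rows of Table~\ref{tab} in order. Rows two and three show that the
coefficients $\wh\Psi_\Delta$ and $\wh\Psi_U$ used in later rows are
consistent.

With $S_0(a)=1-\Psi_\Delta$, row three gives
\[
\phi=w_M(U_{\ts}-\Psi_U)+\E[w_M\nabla_\theta U_{\ts}]\,\epsilon,
\qquad w_M=\frac{I(A=a)}{g}\,\frac{1-\Delta}{1-S_0(a)},
\]
which is the result of their Supplement~A. Row four adds
$(1-w_a)K+(w_a-1)\E K$, where $K$ is the limit of $\wh K$, as in their
Supplement~B. When $B=\{A=a\}$ we have $\E[w_a(f-q)]=\mu-\E q$, so
\[
\phi=w_a(f-q)+q-\mu+(1-w_a)\E[w_a(f-q)]+b\,\epsilon .
\]
This is their formula for $\wh\Psi_{\Delta Y}$ (where $b=0$) and for the
direct estimator of their Supplement~C. Finally, let
$\phi_{\Delta Y},\phi_\Delta,\phi_U$ come from rows one, two and four.
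Since $\Psi_\Delta w_M=w_a(1-\Delta)$, the influence function in row six
equals $\phi_{\Delta Y}+\Psi_U\phi_\Delta+\Psi_\Delta\phi_U$, the
function their delta method produces.

Applying the theorem in both arms shows that the estimated treatment
effect has influence function $\phi_1-\phi_0$, with subscripts denoting
the arm. It is therefore asymptotically normal, and
$\PP_n(\wh\phi_1-\wh\phi_0)^2$ is consistent for its asymptotic variance
$\E(\phi_1-\phi_0)^2$. If that variance is positive, Wald intervals have
the nominal limiting coverage.

\textbf{Choice of working model.} Let $\xi=w_B(f-\mu)+b\,\epsilon$ and
\[
q_{\rm opt}(X)=g\,\{\E[\xi\mid X,A=a]-\E[\xi\mid X,A\ne a]\}.
\]
The usual projection calculation, given in Supplementary
Material~\ref{sec:eff}, yields
\begin{equation}\label{eq:eff}
\var\phi=\var\xi+\frac{1-g}{g}\,
\{\var(q-q_{\rm opt})-\var q_{\rm opt}\}.
\end{equation}
By \eqref{eq:collapse}, the direct and component-wise estimators share
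the same $\xi$. The asymptotically more precise one is thus the one with
the smaller $\var(q-q_{\rm opt})$.

\subsection{Link to Multiple Imputation}

Suppose each missing outcome is replaced by draws $U_{i1},\dots,U_{im}$.
Given the data, let all draws be independent, with means
$U_{\wh\theta}(O_i)$. With probability tending to one, let their
conditional variances be at most $V(O_i)$, where $V\ge0$ and
$\E V<\infty$. As in \citet[Section~2.3]{N}, let $\wh\Psi_{\rm MI}$ be
the average of the $m$ completed-data estimates, all computed with the
same $\wh Q$. Supplementary Material~\ref{sec:mi} shows that
\begin{equation}\label{eq:mi}
\wh\Psi_{\rm MI}-\wh\Psi_{\rm dir}=O_P\{(nm)^{-1/2}\}.
\end{equation}
Hence MI is consistent for $\Psi$ for every $m$. It has the influence
function of $\wh\Psi_{\rm dir}$ if $m\to\infty$, however slowly.

\section{Imputation Model Examples}\label{sec:ex}

For the following models from \citet{N}, smoothness reduces to a moment
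condition. As in that paper, \eqref{eq:theta} comes from the theory of
the fitting method. Throughout, $W$, $W_1$ and $W_2$ are vectors of
regressors.

\subsection{Reference-based imputation}

The linear model $U_\theta=W^\top\theta$ is smooth with $L=\|W\|$ if
$\E\|W\|^2<\infty$. The logistic model
$U_\theta=\operatorname{expit}(W^\top\theta)$ is smooth with $L=\|W\|/4$
if $\E\|W\|<\infty$. Fitting on control-arm completers affects only
$\ts$ and $\epsilon$. By the same bounds, linear and logistic working
models with root-$n$ consistent coefficients fall under case (a).

\subsection{Intercurrent events}

Let $\Gamma$ indicate an intercurrent event. Retrieved dropout
imputation uses $\Gamma U^{(1)}_\theta+(1-\Gamma)U^{(0)}_\theta$, which
is smooth when both pieces are. A hypothetical strategy replaces
$\Delta$ by $\Delta(1-\Gamma)$. The theorem allows $f_\theta$ and $B$ to
depend on all of $O$, so it applies unchanged.

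\subsection{Repeated measures imputation}

With two visits, linear means, and $\Delta_1$ indicating that the first
outcome $Y_1$ is observed, the imputed value is
\[
U_\theta=W_2^\top\beta+\Delta_1\sigma_{12}\sigma_1^{-2}(Y_1-W_1^\top\beta).
\]
This is linear in $(W_2,\Delta_1Y_1,\Delta_1W_1)$, with coefficients
continuously differentiable in $\theta$ wherever $\sigma_1^2>0$. It is
smooth if that vector has finite second moments and the limiting
$\sigma_1^2$ is positive.

\section{Discussion}\label{sec:dis}

The three terms of $\phi$ come from averaging over a subgroup, fitting
the imputation model, and chance imbalance in the covariates. Fitting a
working model contributes nothing, because the model enters through two
averages over the same covariate distribution with opposite signs.

Another standard route stacks all estimating equations and inverts their
joint Jacobian \citep[Section~6]{NM}. That requires every fit to solve a
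finite-dimensional estimating equation, so it does not cover a general
$\wh\theta$ satisfying \eqref{eq:theta} or working models of type (b).
One could also combine a linearization in the manner of \citet{KR} with
the theorem of \citet{Bannick} and the delta method. For $\wh\Psi_U$
alone, our argument is such a linearization. The saving is that the same
two steps also treat parametric working models, and that
\eqref{eq:collapse} leaves nothing to assemble.

Like the original result, ours concerns a fixed distribution under
simple randomization. It says nothing about small-sample coverage or the
clinical plausibility of an imputation model. The estimators are
unchanged, so we refer to \citet{N} for simulations.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Asymptotic linearity of the estimators}\label{sec:proof}

We prove \eqref{eq:main} by treating in turn the three terms of
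\begin{equation}\label{eq:split}
\PP_Bf_{\wh\theta}-D\wh q-\mu
=(\PP_Bf-\mu-Dq)+\PP_B(f_{\wh\theta}-f)-D(\wh q-q).
\end{equation}

\textbf{Step 1: fixed functions.} A centered average of square-integrable
terms is $O_P(n^{-1/2})$, and $\PP_nw_B\to1$. Hence
\[
\PP_Bf-\mu=\frac{\PP_n\{w_B(f-\mu)\}}{\PP_nw_B}=\PP_n\{w_B(f-\mu)\}+\rem .
\]
Randomization gives $\E[q\mid A=a]=\E q$. Apply the last display to
$\PP_aq$ and subtract $\PP_n(q-\E q)$ to obtain
\begin{equation}\label{eq:Dq}
Dq=\PP_n\{(w_a-1)(q-\E q)\}+\rem=O_P(n^{-1/2}).
\end{equation}

\textbf{Step 2: the imputation parameter.} For small $\delta>0$ put
\[
\rho_\delta=\sup_{0<\|t\|\le\delta}\frac{|f_{\ts+t}-f-\dot f\,t|}{\|t\|},
\]
which is measurable by continuity in $t$. Smoothness gives
$\|\dot f\|\le L$, $\rho_\delta\le2L$, and $\rho_\delta\downarrow0$
almost surely as $\delta\downarrow0$. When $\|\wh\theta-\ts\|\le\delta$,
an event whose probability tends to one,
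\[
\big|\PP_B(f_{\wh\theta}-f)-b(\wh\theta-\ts)\big|
\le\big(\PP_B\rho_\delta+\|\PP_B\dot f-b\|\big)\,\|\wh\theta-\ts\| .
\]
By the law of large numbers the first factor on the right tends to
$\E[\rho_\delta\mid B]$. By dominated convergence this limit is
arbitrarily small for small $\delta$. Using only
$\wh\theta-\ts=O_P(n^{-1/2})$, we conclude that
\begin{equation}\label{eq:taylor}
\PP_B(f_{\wh\theta}-f)=b(\wh\theta-\ts)+\rem .
\end{equation}
By \eqref{eq:theta}, the right side is $\PP_n(b\,\epsilon)+\rem$.

\textbf{Step 3: the working model.} Put $\wh r=\wh q-q$. We show that
$D\wh r=\rem$.

In case (a), apply \eqref{eq:taylor} to the family $q_\beta$, once in
arm $a$ and once in the whole sample. The slopes $\E[\dot q\mid A=a]$
and $\E\dot q$ agree by randomization, so the linear terms cancel.

In case (b), let $\mathbb G_\ell=\sqrt\ell\,(\PP_\ell-\PP)$ be the
empirical process of $\ell$ iid copies of $X$. A Donsker class is
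asymptotically equicontinuous \citep[Section~2.1.2]{VW}. That is, for
each $\eta>0$ the (outer) probability
\[
\pi(\ell,\delta)=\Prob\Big(\sup_{h\in\mathcal F:\ \PP(h-q)^2\le\delta}
|\mathbb G_\ell(h-q)|>\eta\Big)
\]
satisfies $\lim_{\delta\downarrow0}\limsup_{\ell\to\infty}\pi(\ell,\delta)=0$.
Let $C$ be an event of positive probability that is independent of $X$,
and let $N$ count the subjects in $C$. Given which subjects these are,
their covariates are $N$ iid copies of $X$. Thus, for every $\delta>0$,
\[
\Prob\big(\sqrt N\,|\PP_C\wh r-\PP\wh r|>\eta\big)\le\E\pi(N,\delta)+o(1).
\]
Let $n\to\infty$ and then $\delta\downarrow0$. Since $N/n\to\Prob(C)$,
\begin{equation}\label{eq:equi}
\PP_C\wh r=\PP\wh r+\rem .
\end{equation}
Use this in arm $a$ and in the whole sample, and subtract. The term
$\PP\wh r$ cancels.

In case (c),
$D\wh r=\sum_j\wh c_jD(\wh q_j-q_j)+\sum_j(\wh c_j-c_j)Dq_j$. This is
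$\rem$ by the first two cases and \eqref{eq:Dq}.

Substituting the three steps into \eqref{eq:split} proves
\eqref{eq:main}. \qed

\textbf{Remark.} One may prefer to impose a Donsker condition on the
imputation model, as in Supplement~A of \citet{N}. In place of
smoothness, suppose that the functions $w_Bf_\theta$, for $\theta$ near
$\ts$, form a Donsker class and are $L_2$-continuous at $\ts$, and that
$\theta\mapsto\E[w_Bf_\theta]$ has derivative $b$ at $\ts$.
Equicontinuity then gives
\[
\PP_n\{w_B(f_{\wh\theta}-f)\}=\PP\{w_B(f_{\wh\theta}-f)\}+\rem
=b(\wh\theta-\ts)+\rem .
\]
Dividing by $\PP_nw_B$ yields \eqref{eq:taylor}. Steps 1 and 3 are
unaffected, so \eqref{eq:main} holds under these conditions too.

\section{Consistency of the variance estimator}\label{sec:var}

Write $\|h\|_n^2=\PP_nh^2$. The function $\phi$ is a linear combination
of $f$, $q$, $1$ and the coordinates of $\epsilon$, some multiplied by
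indicators. Each has $\|\cdot\|_n=O_P(1)$, and the coefficients are
estimated consistently. By the triangle inequality it suffices to show
that $\|f_{\wh\theta}-f\|_n$ and $\|\wh q-q\|_n$ are $o_P(1)$, the latter
only in cases (a) and (b).

For a smooth family, with probability tending to one,
\[
\|f_{\wh\theta}-f\|_n^2\le
n\|\wh\theta-\ts\|^2\cdot\frac{\max_iL(O_i)}{n}\cdot\PP_nL .
\]
The outer factors are $O_P(1)$. The middle one is $o_P(1)$, because
$\E L<\infty$ implies $n\Prob(L>n\eta)\to0$ for all $\eta>0$. This also
settles case (a).

For case (b) we use the standard device of random signs. Attach iid fair
signs $s_i$ to the subjects, independently of the data. Applying
\eqref{eq:equi} to $C=\{s=1\}$ and $C=\{s=-1\}$ gives
\[
R=n^{-1/2}\sum_{i=1}^ns_i\{\wh r(X_i)-\PP\wh r\}=o_P(1).
\]
Given the data, $R$ has second moment $v=\|\wh r-\PP\wh r\|_n^2$ and
fourth moment at most $3v^2$. The Paley--Zygmund inequality,
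$\Prob(T\ge\E T/2)\ge(\E T)^2/(4\E T^2)$ for $T\ge0$, shows that
$R^2\ge v/2$ with conditional probability at least $1/12$. Hence
$\Prob(v>\eta)\le12\Prob(R^2>\eta/2)\to0$. Also
$(\PP\wh r)^2\le\PP\wh r^{\,2}=o_P(1)$, so $\|\wh r\|_n=o_P(1)$. \qed

In the setting of the remark above, the same argument with $O$ in place
of $X$ controls $\|w_B(f_{\wh\theta}-f)\|_n$, which is all that is
needed.

The natural estimates of the constants are consistent. For $\Prob(B)$
and $g$ this is the law of large numbers, for $\mu$ it is
\eqref{eq:main}, and $\PP_n\wh q\to\E q$ follows from
$\|\wh q-q\|_n=o_P(1)$. If $\nabla_\theta f_\theta$ is continuous near
$\ts$ with an integrable envelope, then
$\PP_B\nabla_\theta f_{\wh\theta}\to b$ in probability. To see this,
repeat Step~2 with
$\rho_\delta=\sup_{\|\theta-\ts\|\le\delta}\|\nabla_\theta f_\theta-\dot f\|$.

\section{Variance-minimizing working model}\label{sec:eff}

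Put $\kappa=(1-g)/g$. Independence of $A$ and $X$ gives
$\E[(w_a-1)^2\mid X]=\kappa$ and
$\E[(w_a-1)\xi\mid X]=\kappa q_{\rm opt}$. Expanding the square of
$\phi=\xi-(w_a-1)(q-\E q)$, we get
\[
\var\phi=\var\xi-2\kappa\operatorname{Cov}(q,q_{\rm opt})+\kappa\var q,
\]
which is \eqref{eq:eff}.

If $\ts$ is known, so that $\epsilon=0$, this recovers the efficient
choices of \citet{N}. For $B=\{A=a\}$ it gives
$q_{\rm opt}=\E[f\mid X,A=a]-\mu$. For $\Psi_U$ it gives
\[
q_{\rm opt}=\frac{\Prob(\Delta=0\mid X,A=a)}{\Psi_\Delta}
\big\{\E[U_{\ts}\mid X,A=a,\Delta=0]-\Psi_U\big\}.
\]
The function $H_0$ in their Supplement~B should accordingly be read as
conditional on $\Delta=0$ as well. This can matter when $U$ depends on
$Z$, and it affects efficiency only.

\section{Distance to the multiple imputation estimator}\label{sec:mi}

The observed outcomes and the imbalance term cancel in the difference,
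leaving
\[
\wh\Psi_{\rm MI}-\wh\Psi_{\rm dir}
=\frac{1}{nm\,\wh g(a)}\sum_{i:\,O_i\in M}\ \sum_{j=1}^m
\{U_{ij}-U_{\wh\theta}(O_i)\}.
\]
Given the data, the summands are independent and centered. With
probability tending to one, the conditional variance is therefore at
most $\PP_nV/\{nm\,\wh g(a)^2\}=O_P\{(nm)^{-1}\}$. The conditional
Chebyshev inequality gives \eqref{eq:mi}. This is the Monte Carlo bound
from Supplement~D of \citet{N}. The theorem accounts for the other two
terms considered there. \qed

\end{document}
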